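# Exact Surrogate Dimensions in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many surrogate environments a Bayesian reinforcement learning problem needs. Moradipari et al. (2023) measure this by the surrogate dimension $d_{\rm surr}$, which they bound by the Kolmogorov dimension $d_{l_1}$. For convex classes with finitely many policies, we prove that the surrogate dimension near almost every environment equals a certain rank of the Taylor expansion of the value. For any prior with a density, the mean of this rank determines the least entropy of a surrogate. Tabular MDPs have $d_{\rm surr}=S(H-1)+1$, whatever the number of actions. Linear MDPs with $d$ features and finitely many actions have $d_{\rm surr}\le d(H-1)+1$ on any state space, and this is sharp. For finite mixtures the dimension need not be an integer: every rational fractional part occurs at horizon three.

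## 1 Introduction

Information-theoretic analyses of Thompson Sampling (TS) charge regret to the information gained about a learning target (Russo and Van Roy, 2016). A useful target is a *surrogate*: one partitions the environments into cells with nearly equal values, and learns only the cell (Dong and Van Roy, 2018; Hao and Lattimore, 2022).

Moradipari et al. (2023), henceforth MPSA, require the partition to be *layered*, so that the layers of the MDP remain independent given the cell. They define $d_{\rm surr}$ as the growth exponent of the smallest such partition. Regarding it as hard to determine, they use the bound $d_{\rm surr}\le d_{l_1}$ instead.

We ask what the surrogate dimension actually is. The difficulty lies entirely in the layering. Without it, and with finitely many policies, one could record the optimal policy and its rounded value, for an exponent of at most one. With it, the exponent measures how the layers interact.

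Our main theorem expresses this exponent, locally, as a fractional covering number minimized over coordinates in each layer. The applications show that $d_{l_1}$ can be far too large. For linear MDPs they also settle a disagreement. Hao and Lattimore claimed a bound independent of the state space. MPSA found an error in that proof and argued that the feature dimension cannot suffice in general. We show that it does suffice, even for layered partitions.

**Related work.** To our knowledge, only upper bounds on the surrogate dimension were known. Table 1 lists them. There, $d_{\rm ent}\le d_{\rm surr}$ is the entropy version of the dimension and $n_h$ is the dimension of layer $h$.

*Table 1: Surrogate dimensions. Every inequality in the last column is attained.*

| Class | Previous bound | This paper |
|---|---|---|
| Tabular | $d_{l_1}=S^2AH$ (MPSA, Lemma 1); $SAH$ without layering (Hao and Lattimore) | $d_{\rm surr}=d_{\rm ent}=S(H-1)+1$ |
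| Linear, finitely many actions | order $dHS$ (MPSA) | $d_{\rm surr}\le d(H-1)+1$ |
| Convex, finitely many policies | $d_{l_1}$ (MPSA) | exact $d_{\rm ent}$; $\ d_{\rm surr}\le d_{l_1}-\max_h n_h+1$ |
| Convex, any policy class | $d_{l_1}$ (MPSA) | $d_{\rm ent}\le(d_{l_1}+H)/2$ |

Goo and Hong (2026) prove minimax regret bounds for TS in tabular and linear mixture MDPs without using surrogates. Arumugam and Van Roy (2022) compress environments without a layering constraint.

Our question also belongs to communication complexity. Abelson (1980) bounds the number of real messages needed to compute a function by the rank of its mixed Hessian; see Blanc et al. (2026) for recent developments. We count bits at accuracy $\varepsilon$, and obtain an exact exponent that Hessian ranks do not capture. Our rank is the $G$-stable rank of Derksen (2020), applied to a Taylor polynomial in place of a single tensor. Our use of a least-norm minimizer is modeled on Kempf (1978).

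## 2 Preliminaries

### 2.1 Finite-horizon MDP

An environment is $\theta=(\theta_1,\dots,\theta_H)\in\Theta=\Theta_1\times\dots\times\Theta_H$. Layer $\theta_h$ consists of a transition kernel $P_h$ and a reward distribution on $[0,1]$ with mean $r_h$. The state and action spaces are $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$ when finite. The initial state $s_1$ is fixed.

Let $\Pi$ be a class of Markov policies and $V_\pi(\theta)$ the value of $\pi$ from $s_1$. We assume a measurable maximizer $\pi_\theta\in\Pi$, with value $V^*(\theta)$. We call $\Pi$ *unrestricted* if it consists of all deterministic Markov policies. In that case $Q_h^\theta$ and $V_h^\theta$ denote the optimal value functions, and $\pi_\theta$ is greedy for $Q^\theta_h$. We make the usual measurability assumptions.

### 2.2 Bayesian regret

The prior $\rho$ is a product over layers. In episode $\ell$, TS draws $\theta^\ell$ from the posterior and plays $\pi_{\theta^\ell}$. Its Bayesian regret is
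$$\mathfrak{BR}_L=\mathbb E\sum_{\ell=1}^L\big(V^*(\theta)-V_{\pi_{\theta^\ell}}(\theta)\big).$$

## 3 Bayesian RL problems

**Definition 1.** A class is **convex** if each $\Theta_h$ is convex and has finite Kolmogorov dimension $n_h$ for the distance $\sup_{s,a}\|\cdot\|_1$.

This is the setting of MPSA. A convex set containing $k+1$ affinely independent points has dimension at least $k$. We may therefore identify $\Theta_h$ with a bounded convex subset of $\mathbb R^{n_h}$ with nonempty interior, and $n:=\sum_hn_h=d_{l_1}$. Each $V_\pi$ is then a *multi-affine* polynomial, meaning that it is affine in each layer separately. Densities are taken with respect to Lebesgue measure on $\mathbb R^n$.

**Definition 2.** The **tabular** class has finite $\mathcal S,\mathcal A$, all transition kernels, all Bernoulli rewards, and unrestricted $\Pi$.

**Definition 3.** A class is **linear** of dimension $d$ if $\Pi$ is unrestricted and one $d$-dimensional space of bounded functions on $\mathcal S\times\mathcal A$ contains $r_h+P_hv$ for all $\theta$, $h$ and bounded $v$. This includes the linear MDPs of MPSA, with $d$ at most their total feature dimension.

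**Definition 4.** In a **finite mixtures** class, the transition and reward kernels of each layer range over the convex hulls of finitely many known kernels. This is the restricted model of MPSA, and it is convex.

## 4 Surrogate learning

**Definition 5.** An **$\varepsilon$-cell** is a measurable product set $C=C_1\times\dots\times C_H\subseteq\Theta$ such that
$$V_{\pi_\theta}(\theta)-V_{\pi_\theta}(\theta')\le\varepsilon\qquad\text{for all }\theta,\theta'\in C.$$
For a product set $U$, let $K_{\rm surr}(\varepsilon;U)$ be the least size of a partition of $U$ into $\varepsilon$-cells. We omit $U$ when $U=\Theta$. Let $\mathbb H_{\rm surr}(\varepsilon)$ be the infimum, over finite such partitions of $\Theta$, of the prior entropy of the cell label $\zeta$. Set
$$d_{\rm surr}=\limsup_{\varepsilon\to0}\frac{\log K_{\rm surr}(\varepsilon)}{\log(1/\varepsilon)},\qquad d_{\rm ent}=\limsup_{\varepsilon\to0}\frac{\mathbb H_{\rm surr}(\varepsilon)}{\log(1/\varepsilon)}.$$

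MPSA define layering through conditional independence. We apply this to whole layers, rewards included, as their proofs do. Under a product prior it says that cells are products up to null sets, and we use exact products. Their analysis uses $\log K_{\rm surr}$ only to bound the entropy of $\zeta$, which motivates $d_{\rm ent}$.

Note that $V^*$ oscillates by at most $\varepsilon$ on an $\varepsilon$-cell.

Our first lemma covers value functions in place of models. Put $\mathcal S_1=\{s_1\}$ and $\mathcal S_h=\mathcal S$ for $h>1$. Let $\mathcal Q_h=\{Q_h^\theta:\theta\in\Theta\}$ and $\mathcal V_h=\{V_h^\theta:\theta\in\Theta\}$, restricted to states in $\mathcal S_h$. Let $\mathcal N$ denote the sup-norm covering number with centers in the set.

**Lemma 1.** *If $\Pi$ is unrestricted and $\delta=\varepsilon/(6H^2)$, then*
$$K_{\rm surr}(\varepsilon)\le\prod_{h=1}^H\min\big\{\mathcal N(\mathcal Q_h,\delta),\ 2^{|\mathcal S_h||\mathcal A|}\,\mathcal N(\mathcal V_h,\delta)\big\}.$$

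The proof, in Appendix A, is backward induction with rounding. Covering value functions is a familiar device (Jin et al., 2020). Here the rounding must take place inside the recursion, so that the cells are products.

## 5 The surrogate dimension

### 5.1 General formula

A *frame* $e=(e_v)$ consists of a basis of each $\mathbb R^{n_h}$. For a multi-affine $f$, write
$$f\Big(x+\sum_vu_ve_v\Big)-f(x)=\sum_Jc_J(x,e)\prod_{v\in J}u_v,$$
where $J$ ranges over nonempty index sets with at most one index in each layer.

**Definition 6.** A *cover* at $x$ is a vector $\alpha\ge0$ for which some frame satisfies
$$\alpha(J):=\sum_{v\in J}\alpha_v\ge1\qquad\text{whenever }c_J(x,e)\ne0.$$
The **layered rank** $\tau(f,x)$ is the minimum of $\|\alpha\|_1$ over covers at $x$.

A weight $\alpha_v$ corresponds to knowing coordinate $v$ to precision $\varepsilon^{\alpha_v}$. The rank is the minimum of finitely many rational linear programs, so it is rational. For example, suppose layer $h$ holds $(x_h,y_h)$ and
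$$f=y_1+y_2+y_3+x_1x_2+x_2x_3+x_3x_1.$$
At the origin, weight $1$ on each $y_h$ and $1/2$ on each $x_h$ is optimal, giving rank $9/2$.

**Theorem 2.** *Consider a convex class with finite $\Pi$, and put $\tau(\theta)=\tau(V_{\pi_\theta},\theta)$.*

*(a) For Lebesgue-almost every $\theta$ and every sufficiently small box $U$ around $\theta$,*
$$K_{\rm surr}(\varepsilon;U)=\varepsilon^{-\tau(\theta)+o(1)}.$$

*(b) For every prior with a density,*
$$\lim_{\varepsilon\to0}\frac{\mathbb H_{\rm surr}(\varepsilon)}{\log(1/\varepsilon)}=\mathbb E_\rho[\tau(\theta)].$$

The proof is in Appendix B. For the lower bound, we replace each factor of a cell by an ellipsoid of comparable volume, and read a cover off its axes.

The upper bound is harder. An optimal cover gives a thin cell of the right volume around each point, but differently oriented cells may cross, and then they do not yield a partition. We choose, among the optimal covers, one of least Euclidean norm. Nonpositive curvature of the space of ellipsoids then forces neighboring cells to have nearly the same shape. This allows us to refine a partition one scale at a time.

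*Remark 1.* Give each layer to a separate party. The transcripts of a deterministic broadcast protocol are product sets, and the partition we construct is such a protocol. Thus $(\tau(\theta)+o(1))\log_2(1/\varepsilon)$ bits are necessary and sufficient to compute $V^*$ on $U$ to accuracy $\varepsilon$.

For arbitrary state spaces, action spaces and policy classes, about half of the Kolmogorov dimension suffices (Appendix C).

**Theorem 3.** *For every convex class and every prior with a density, $d_{\rm ent}\le(d_{l_1}+H)/2$.*

### 5.2 Applications

**Tabular RL.** Here backward induction is optimal (Appendix D).

**Corollary 4.** *The tabular class has $d_{\rm surr}=S(H-1)+1$. For every prior with a density, $d_{\rm ent}$ has the same value.*

**Linear RL.** The state space plays no role (Appendix E).

**Corollary 5.** *A linear class satisfies $K_{\rm surr}(\varepsilon)\le(1+12H^3/\varepsilon)^{dH}$. With finitely many actions, $d_{\rm surr}\le d(H-1)+1$, and equality is attained for every $d$ and $H$. For every product prior and every $L$,*
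$$\mathfrak{BR}_L\le dH^2\sqrt{\tfrac12L\log(1+12H^3L)}+1.$$

The last bound recovers the rate claimed by Hao and Lattimore. It needs neither the consistency assumption nor the occupancy assumptions of MPSA.

**Finite mixtures RL.** These classes are products of polytopes, yet their surrogate dimensions can be fractional (Appendix F).

**Theorem 6.**

*(a) Every convex class with finite $\Pi$ has $d_{\rm surr}\le n-\max_hn_h+1$. For all $n_1,\dots,n_H\ge1$, some finite mixtures class attains this bound, while $d_{\rm ent}\le H$ for every prior with a density.*

*(b) For $H\ge2$ and $n_1=\dots=n_H\ge1$, some finite mixtures class attains the bound of Theorem 3.*

*(c) Every rational number in $[0,1)$ is the fractional part of $d_{\rm surr}$ for some finite mixtures class with $H=3$, finitely many states and two actions.*

For $H\le2$ the layered rank is an integer, by integrality of bipartite vertex cover. So three layers are the fewest at which it can be fractional.

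## 6 Conclusions

We have identified the local surrogate dimension of a convex class with finitely many policies, and the least entropy of its surrogates, through the layered rank. We also found the global dimension of tabular MDPs, and its largest possible value for linear MDPs with finitely many actions and for finite mixtures with finitely many policies.

**Limitations:** Near ties between policies can make the global count exceed the local one, as Theorem 6(a) shows. We have no formula for the global count of every convex class. The $o(1)$ terms in Theorem 2 are not quantitative, and we do not claim that the regret bound in Corollary 5 is minimax optimal.

## A Proof of Lemma 1

Fix ordered $\delta$-nets and set $W_{H+1}=0$. The layers send messages in the order $H,\dots,1$. Given $W_{h+1}$, layer $h$ computes
$$q_h=r_h+P_hW_{h+1},\qquad v_h=\max_aq_h.$$
By induction, $W_{h+1}$ is the optimal value function of some choice of later layers. Since $\Theta$ is a product, it follows that $q_h\in\mathcal Q_h$ and $v_h\in\mathcal V_h$. Layer $h$ uses whichever of the following rules has fewer messages.

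1. Send the first net element $\hat q_h\in\mathcal Q_h$ within $\delta$ of $q_h$, and set $W_h=\max_a\hat q_h$.
2. Send the first net element $W_h\in\mathcal V_h$ within $\delta$ of $v_h$, together with the set $B_h=\{(s,a):v_h(s)-q_h(s,a)\le2H\delta\}$.

Given the messages of later layers, the message of layer $h$ depends only on $\theta_h$. So the environments producing a given transcript form a product set. By induction,
$$\|q_h-Q_h^\theta\|_\infty\le(H-h)\delta,\qquad\|W_h-V_h^\theta\|_\infty\le(H-h+1)\delta.$$

Let $\theta,\theta'$ share a transcript, and let $a$ be optimal for $\theta$ at $(h,s)$. Under rule 1, $\|Q_h^\theta-Q_h^{\theta'}\|_\infty\le2H\delta$. Under rule 2, $(s,a)\in B_h$. In both cases $V_h^{\theta'}(s)-Q_h^{\theta'}(s,a)\le4H\delta$.

Summing along a trajectory gives $V^*(\theta')-V_{\pi_\theta}(\theta')\le4H^2\delta$. Also $|V^*(\theta)-V^*(\theta')|\le2H\delta$. The total is at most $\varepsilon$. ∎

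## B Proof of Theorem 2

Fix a multi-affine $f$. Boxes are compact and have nonempty interior. Constants may depend on $f$ and on the box.

### B.1 Frames and ellipsoids

Every cover is realized by an orthonormal frame. To see this, order each basis by increasing weight and apply Gram–Schmidt. Each new vector is a combination of old vectors of no larger weight. Hence a nonzero new coefficient $c_J$ requires a nonzero old coefficient $c_{J'}$ with $\alpha(J)\ge\alpha(J')\ge1$.

Let $\sigma(f,x)$ be the minimum of $\|\alpha\|_2^2$ over covers with $\|\alpha\|_1=\tau(f,x)$. These covers have entries at most $1$, since truncating at $1$ preserves the covering condition.

The pair $(\tau,\sigma)$ depends only on which supports $\{J:c_J(x,e)\ne0\}$ occur as $e$ varies. There are finitely many supports. By the Tarski–Seidenberg theorem, each occurs on a semialgebraic set of points $x$, and such a set has Lebesgue-null boundary. Hence **$(\tau,\sigma)$ is locally constant on an open set of full measure.**

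A *shape* is a positive definite matrix $\Sigma$ with one diagonal block per layer. Let $B(\Sigma)$ be the image of the Euclidean unit ball under $\Sigma^{1/2}$. For any frame with $\Sigma=\sum_ve_ve_v^\top$, put
$$\omega(x,\Sigma)^2=\sum_Jc_J(x,e)^2.$$
Two such frames differ by an orthogonal map in each layer, so $\omega$ is well defined. Equivalence of norms on polynomials of bounded degree gives
$$\omega(x,\Sigma)\asymp\sup_{u\in B(\Sigma)}|f(x+u)-f(x)|.\tag{1}$$
For $\kappa\ge1$ we have $\omega(x,\kappa^2\Sigma)\le\kappa^H\omega(x,\Sigma)$. Together with (1), this shows that
$$y-x\in\kappa B(\Sigma)\quad\Longrightarrow\quad\omega(y,\Sigma)=O\big(\kappa^H\omega(x,\Sigma)\big).\tag{2}$$

**Lemma 7.** *Let $t_j\to\infty$ and $x_j\to x$. Let $\Sigma_j$ be bounded shapes with $\det\Sigma_j\ge e^{-O(t_j)}$ and $\omega(x_j,\Sigma_j)\le e^{-t_j+o(t_j)}$. Along a subsequence, the eigenvalues of $\Sigma_j$ are $e^{-2t_j(\beta_v+o(1))}$ for some cover $\beta$ at $x$.*

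*Proof.* Write the eigenvalues as $e^{-2t_j\beta_v^j}$, with orthonormal eigenframes $e^j$. The $\beta_v^j$ are at least $-o(1)$ and have bounded sum. Pass to a subsequence with $\beta^j\to\beta\ge0$ and $e^j\to e$. For each $J$,
$$|c_J(x_j,e^j)|\exp(-t_j\beta^j(J))\le\omega(x_j,\Sigma_j).$$
If $c_J(x,e)\ne0$, this forces $\beta(J)\ge1$. ∎

In B.2 and B.3, $U$ is a box on which $(\tau,\sigma)$ is constant.

### B.2 The volume of a cell

**Lemma 8.** *Uniformly over product sets $C\subseteq U$ on which $f$ oscillates by at most $\varepsilon$, we have $\operatorname{vol}(C)\le\varepsilon^{\tau-o(1)}$.*

*Proof.* Assume $C$ has positive volume. Since $f$ is multi-affine, replacing each factor by its closed convex hull does not increase the oscillation. By John's theorem, a convex body in $\mathbb R^k$ contains an ellipsoid with at least $k^{-k}$ of its volume. Apply this in each layer. By (1), we obtain $x\in U$ and a bounded shape $\Sigma$ with
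$$\omega(x,\Sigma)=O(\varepsilon),\qquad\operatorname{vol}(C)=O\big(\sqrt{\det\Sigma}\big).$$
Suppose $\operatorname{vol}(C_j)\ge\varepsilon_j^{\tau-\eta}$ for some $\eta>0$ and $\varepsilon_j\to0$. Lemma 7, with $t_j=\log(1/\varepsilon_j)$, gives a cover of total weight at most $\tau-\eta$ at a point of $U$. This is a contradiction. ∎

### B.3 Constructing the partition

For each $x\in U$, choose an orthonormal frame and a cover with $\|\alpha\|_1=\tau$ and $\|\alpha\|_2^2=\sigma$. No continuity in $x$ is required. Set
$$\Sigma_t(x)=\sum_v\exp(-2t\alpha_v)\,e_ve_v^\top.$$

For positive definite matrices, let $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. If this distance is at most $r$, then $B(\Sigma)\subseteq e^{r/2}B(\Sigma')$. Uniformly on $U$,
$$\Sigma_t(x)\preceq I,\qquad\det\Sigma_t(x)=e^{-2t\tau},\qquad\operatorname{dist}(I,\Sigma_t(x))^2=4t^2\sigma,\qquad\omega(x,\Sigma_t(x))=O(e^{-t}).$$

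We use the semiparallelogram law (Bhatia, 2007, Section 6.1). It states that the geometric mean $M$ of $\Sigma$ and $\Sigma'$ satisfies
$$\operatorname{dist}(I,M)^2\le\tfrac12\operatorname{dist}(I,\Sigma)^2+\tfrac12\operatorname{dist}(I,\Sigma')^2-\tfrac14\operatorname{dist}(\Sigma,\Sigma')^2.\tag{3}$$

**Lemma 9.** *As $t\to\infty$, uniformly over $x,y\in U$ with $y-x\in e^{o(t)}B(\Sigma_t(x))$, we have*
$$\operatorname{dist}(\Sigma_t(x),\Sigma_t(y))=o(t).$$

*Proof.* It suffices to show that every sequence of such triples $(t,x,y)$ has a subsequence satisfying the conclusion. We may assume that $y$ converges in $U$.

Put $\Sigma=\Sigma_t(x)$ and $\Sigma'=\Sigma_t(y)$. Simultaneous diagonalization in each layer gives a frame and numbers $\lambda_v>0$ with
$$\Sigma=\sum e_ve_v^\top,\qquad\Sigma'=\sum\lambda_v^2e_ve_v^\top,\qquad M=\sum\lambda_ve_ve_v^\top,$$
where $M$ is the geometric mean. By Cauchy–Schwarz and (2),
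$$\omega(y,M)^2=\sum_Jc_J(y,e)^2\prod_{v\in J}\lambda_v\le\omega(y,\Sigma)\,\omega(y,\Sigma')\le e^{-2t+o(t)}.$$
Moreover, $M\preceq(\Sigma+\Sigma')/2\preceq I$ and $\det M=e^{-2t\tau}$.

Lemma 7 applied to $M$ therefore gives, along a subsequence, a cover $\beta$ at a point of $U$ with $\|\beta\|_1=\tau$. By the definition of $\sigma$, we have $\|\beta\|_2^2\ge\sigma$. So $\operatorname{dist}(I,M)^2\ge4t^2\sigma-o(t^2)$, and (3) gives the claim. ∎

**Lemma 10.** *The box $U$ has a partition into at most $\varepsilon^{-\tau-o(1)}$ product sets on each of which $f$ oscillates by at most $\varepsilon$.*

*Proof.* Fix an integer $R$, and put $t=\log(1/\varepsilon)$ and $b=t/R$. For $j=0,\dots,R$, we construct a partition into at most $e^{bn+jb\tau+o(t)}$ product sets such that any $x,y$ in the same set satisfy
$$y-x\in e^{-b+o(t)}B(\Sigma_{jb}(x)).\tag{4}$$
For $j=0$, use a grid of side $e^{-b}$.

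Let $C$ be a set at stage $j<R$. Pick $z\in C$, with its chosen frame $e$ and cover $\alpha$. Since every $\alpha_v\le1$,
$$e^{-b}B(\Sigma_{jb}(z))\subseteq B(\Sigma_{(j+1)b}(z)).$$
Thus (4) allows us to apply Lemma 9 at the *next* scale:
$$\operatorname{dist}\big(\Sigma_{(j+1)b}(x),\Sigma_{(j+1)b}(z)\big)=o(t)\qquad\text{for all }x\in C.\tag{5}$$

Cut $C$ by a grid with mesh $\exp(-b-(j+1)b\alpha_v)$ in direction $e_v$. Each direction lies in one layer, so the pieces are products. By (4), direction $v$ needs at most $e^{b\alpha_v+o(t)}$ intervals. Hence there are at most $e^{b\tau+o(t)}$ pieces.

Two points of one piece differ by an element of $\sqrt n\,e^{-b}B(\Sigma_{(j+1)b}(z))$. With (5), this proves (4) at stage $j+1$. Since $R$ is fixed, the accumulated errors remain $o(t)$.

At stage $R$, we have $y-x\in\kappa B(\Sigma_t(x))$ with $\kappa=e^{-t/R+o(t)}\to0$. Every Taylor term has degree at least one, so
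$$|f(y)-f(x)|=O(\kappa e^{-t})\le\varepsilon$$
for small $\varepsilon$. The number of sets is at most $\varepsilon^{-\tau-n/R-o(1)}$, and $R$ is arbitrary. ∎

### B.4 Completing the proof

Call an interior point of $\Theta$ *good* if no two distinct polynomials among the $V_\pi$ agree there, and $(\tau,\sigma)$ is locally constant there for every $V_\pi$. Good points form an open set of full measure.

On a box of good points, $V_{\pi_\theta}$ is a single polynomial $f$ and $(\tau,\sigma)$ is constant. The $\varepsilon$-cells in that box are exactly the product sets on which $f$ oscillates by at most $\varepsilon$. Lemmas 8 and 10 prove (a).

For (b), fix $\eta>0$. Choose a grid so fine that the cubes $U_i$ whose closures consist of good points have total prior mass at least $1-\eta$. Let $\tau_i$ be the rank on $U_i$.

Refine these cubes by Lemma 10. Refine the others by a grid of side $c\varepsilon$, which gives $\varepsilon$-cells because the $V_\pi$ are uniformly Lipschitz. The resulting entropy is at most
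$$\Big(\sum_i\rho(U_i)\tau_i+\eta n+o(1)\Big)\log(1/\varepsilon).$$

Conversely, let $p$ be the prior density and $G_i=U_i\cap\{p\le m\}$. By Lemma 8, every $\varepsilon$-cell has conditional probability at most $m\varepsilon^{\tau_i-o(1)}/\rho(G_i)$ given $G_i$. Conditioning does not increase entropy, so every partition into $\varepsilon$-cells has entropy at least
$$\Big(\sum_i\rho(G_i)\tau_i-o(1)\Big)\log(1/\varepsilon).$$
Let $\varepsilon\to0$, then $m\to\infty$, and then $\eta\to0$. ∎

## C Proof of Theorem 3

The polynomials $V_\pi$ are uniformly bounded on a set with nonempty interior, so their coefficients are uniformly bounded. Fix $\eta>0$. Choose a smooth $\chi\ge0$, compactly supported in the interior of $\Theta$, that equals $1$ near a compact set of prior mass at least $1-\eta$.

Use cubes of side $b=\sqrt\varepsilon/\log(1/\varepsilon)$ with centers $c\in b\mathbb Z^n$. For $\chi(c)>0$ and small $\varepsilon$, define
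$$D(c)=2^{-n}\sum_{\xi\in\{\pm1\}^n}V^*(c+2b\xi)-V^*(c).$$
Put $f=V_{\pi_c}$. The function $V^*-f$ is nonnegative and convex in each coordinate. Its average over the points $c+2b\xi$ is $D(c)$. Hence $D(c)\ge0$, and
$$0\le V^*-f\le2^nD(c)\qquad\text{on }c+[-2b,2b]^n.\tag{6}$$

Summation by parts gives
$$\sum_c\chi(c)D(c)=\sum_cV^*(c)\Big(2^{-n}\sum_\xi\chi(c+2b\xi)-\chi(c)\Big)=O(b^{2-n}).$$
Call a cube *flat* if $\chi(c)=1$ and $D(c)\le b^2\log(1/b)$. By the last display, the other cubes with $\chi(c)=1$ have total volume $o(1)$. So flat cubes have prior mass at least $1-\eta-o(1)$.

In a flat cube, cut layer $h$ into slabs on which $\langle\nabla_hf(c),x_h\rangle$ varies by at most $b^2$. This makes $O(b^{-H})$ product sets, on each of which $f$ oscillates by $O(b^2)$.

Let $x,y$ lie in one of these sets. Put $g=V_{\pi_x}-f$ and $\gamma=2^nb^2\log(1/b)$. Then $g(x)\ge0$, and $g\le\gamma$ on the enlarged cube by (6). Since $g$ is multi-affine, $g(x)$ is its average over the $2^H$ points $(x_h\pm(y_h-x_h))_h$. One of these points is $y$, so $g(y)\ge-2^H\gamma$. Therefore, for small $\varepsilon$,
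$$V_{\pi_x}(x)-V_{\pi_x}(y)\le(2^H+1)\gamma+O(b^2)\le\varepsilon.$$

The flat cubes thus split into $O(b^{-n-H})$ cells in total. A fine grid splits the remaining cubes into $O(\varepsilon^{-n})$ cells. The entropy is at most $\big((n+H)/2+\eta n+o(1)\big)\log(1/\varepsilon)$. Let $\eta\to0$. ∎

## D Proof of Corollary 4

We use the following analogue of Abelson's bound.

**Lemma 11.** *Suppose $\nabla_hf(x)\ne0$ for every $h$, and the Hessian of $f$ at $x$ has rank $R$ on $W=\bigoplus_h\ker\nabla_hf(x)$. Then $\tau(f,x)\ge H+R/2$.*

*Proof.* Take a cover and its frame. Every frame vector with nonzero directional derivative has weight at least $1$. Keep one such vector in each layer, and subtract multiples of it from the other such vectors to move them into $W$. The covering condition still holds, because the modified vectors have weight at least $1$.

The $H$ kept vectors have total weight at least $H$, and the remaining vectors form a basis of $W$. In this basis the Hessian has a nonsingular principal submatrix of order $R$. A nonzero term of its determinant gives a permutation $\varphi$ of its indices with $\alpha_v+\alpha_{\varphi(v)}\ge1$. Summing over $v$ shows that these indices have total weight at least $R/2$. ∎

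In a $k$-dimensional normed space, a subset of the ball of radius $H$ has covering number at most $(1+2H/\delta)^k$. Lemma 1 therefore gives $d_{\rm surr}\le S(H-1)+1$.

For the lower bound, fix an interior $\theta$ and a deterministic policy. Write $P_h,r_h,V_h,\mu_h$ for its transition matrices, rewards, values and state distributions. A perturbation $(\dot P_h,\dot r_h)$ has *flow* $\mu_h^\top\dot P_h$ and *residual* $\dot r_h+\dot P_hV_{h+1}$.

The first derivative of the value is $\mu_h^\top(\dot r_h+\dot P_hV_{h+1})$, so every layer has nonzero gradient. For $h<k$, the mixed second derivative is
$$(\mu_h^\top\dot P_h)\,P_{h+1}\cdots P_{k-1}\,(\dot r_k+\dot P_kV_{k+1}).$$
Consider two families of directions in $W$.

- In layer $h<H$, take $(\mathbf 1v^\top,-(v^\top V_{h+1})\mathbf 1)$ with $v^\top\mathbf 1=0$. Its flow is $v^\top$ and its residual is zero.
- In layer $k>1$, take $(0,u)$ with $\mu_k^\top u=0$. Its flow is zero and its residual is $u$.

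The Hessian vanishes within each family. Between the families it is block triangular, and its diagonal blocks, at $k=h+1$, are $(v,u)\mapsto v^\top u$. These blocks are nondegenerate: a vector $u$ orthogonal to every such $v$ is constant, and then $\mu_k^\top u=0$ forces $u=0$.

Hence $R\ge2(S-1)(H-1)$, and Lemma 11 gives $\tau(\theta)\ge S(H-1)+1$. Theorem 2 completes the proof. ∎

## E Proof of Corollary 5

Each $\mathcal Q_h$ lies in a ball of radius $H$ in a space of dimension at most $d$. Lemma 1 gives the bound on $K_{\rm surr}$. With finitely many actions, the first factor in that lemma is $O(1/\varepsilon)$, so $d_{\rm surr}\le d(H-1)+1$. The tabular class with $S=d$ and $A=1$ is linear and attains this bound.

For regret, we follow the information-ratio scheme of Russo and Van Roy (2016) and Hao and Lattimore (2022). Use the partition of Appendix A with rule 1 in every layer.

Condition on the history before an episode, and let $\theta'$ be the TS sample. The posterior is a product over layers, and it remains so given $\zeta$. Let $\bar\nu_h$ be the posterior mean kernel of the pair (reward, next state), and $\nu_h^\zeta$ its mean given $\zeta$. Call the resulting MDPs $\bar\theta$ and $\theta^\zeta$. By independence of the layers, they describe the law of an episode and its law given $\zeta$.

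The chain rule expresses the information gained about $\zeta$ as
$$\mathcal I=\sum_h\mathbb E\,\mathrm{KL}(\nu_h^\zeta\|\bar\nu_h)(s_h,a_h).$$
In our partition, $\nu_h^\zeta$ depends only on $\theta_h,\dots,\theta_H$. It is therefore independent of $(\theta',s_h,a_h)$, and
$$\mathcal I=\sum_h\mathbb E\,\mathbb E^{\bar\theta}_{\pi_{\theta'}}\mathrm{KL}(\nu_h^\zeta\|\bar\nu_h)(s_h,a_h).\tag{7}$$

Let $\phi$ list a basis of the space in Definition 3. Define $X_h(\theta)=\mathbb E^{\bar\theta}_{\pi_\theta}\phi(s_h,a_h)$, and define $Y_h(\theta)$ by
$$\langle\phi(s,a),Y_h(\theta)\rangle=\int\big(r+V^{\theta^\zeta}_{h+1,\pi_\theta}(s')\big)\,(\nu_h^\zeta-\bar\nu_h)(dr,ds'\mid s,a),$$
where $V^{\theta^\zeta}_{h+1,\pi_\theta}$ is the value function of $\pi_\theta$ in $\theta^\zeta$.

The expected regret of the episode is $\Delta=\mathbb E[V_{\pi_\theta}(\theta)-V_{\pi_\theta}(\bar\theta)]$. Averaging the cell condition gives $V_{\pi_\theta}(\theta)\le V_{\pi_\theta}(\theta^\zeta)+\varepsilon$. Telescoping the Bellman equations then gives
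$$\Delta\le\varepsilon+\sum_h\mathbb E\langle X_h(\theta),Y_h(\theta)\rangle\le\varepsilon+\Big(dH\sum_h\mathbb E\langle X_h(\theta'),Y_h(\theta)\rangle^2\Big)^{1/2}.$$
The second step is Cauchy–Schwarz with respect to the matrices $\mathbb E[X_hX_h^\top]$, each of rank at most $d$.

The integrand defining $Y_h$ lies in $[0,H]$. Jensen's inequality, Pinsker's inequality and (7) give $\Delta\le\varepsilon+\sqrt{dH^3\mathcal I/2}$. Over all episodes, the expected information gains sum to at most $dH\log(1+12H^3/\varepsilon)$. Apply Cauchy–Schwarz over episodes and take $\varepsilon=1/L$. ∎

## F Proof of Theorem 6

### F.1 Part (a)

Round every layer except a largest one to a net. Choose the mesh of order $\delta$, so that the resulting environment $\hat\theta$ satisfies $|V_\pi(\hat\theta)-V_\pi(\theta)|\le\delta$ for all $\pi$. The remaining layer sends $\lfloor V^*(\hat\theta)/\delta\rfloor$ and the set of policies that are $2\delta$-optimal for $\hat\theta$.

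This set contains $\pi_\theta$. So, if $\theta'$ has the same transcript,
$$V_{\pi_\theta}(\theta')\ge V^*(\hat\theta')-3\delta\ge V^*(\hat\theta)-4\delta\ge V^*(\theta)-5\delta.$$
Taking $\delta=\varepsilon/5$ proves the upper bound.

For equality, let $k=\max_hn_h$. The first action selects one of $k$ deterministic paths. At layer $h$, path $j$ pays a Bernoulli reward with mean $x_{h,j}$. The vector $(x_{h,j})_{j\le n_h}$ ranges over the simplex $\{x\ge0,\sum_jx_j\le1\}$, and the other means equal $1/(k+1)$. This is a finite mixtures class with values $V_j=\sum_hx_{h,j}$. Each $V_j$ has rank at most $H$, so $d_{\rm ent}\le H$ by Theorem 2.

The set where all $k$ paths tie contains the interior point with all means $1/(k+1)$, and has dimension $n-k+1$. Suppose two of its points $x,y$ lie in one cell. The cell also contains the point $(y_h,x_{-h})$ obtained by replacing layer $h$ of $x$. Hence
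$$\max_j(y_{h,j}-x_{h,j})=V^*(y_h,x_{-h})-V^*(x)\le\varepsilon.$$
By symmetry, $\|x-y\|_\infty\le\varepsilon$. Therefore $K_{\rm surr}(\varepsilon)=\Omega(\varepsilon^{-(n-k+1)})$. ∎

### F.2 Part (b)

Every multi-affine $f$ on a product of simplices, rescaled to take values in $(0,1)$, is the value of a one-action finite mixtures class. Take states to be strings of vertex labels. In layer $h<H$, transition component $i$ appends $i$ to the string, and the reward is zero. In layer $H$, reward component $i$ has mean equal to $f$ at the vertex named by the string followed by $i$. Choose these reward distributions linearly independent, so that the parametrization is injective.

Apply this construction to
$$f=\sum_hy_h+\sum_{h<k}\langle x_h,x_k\rangle,\qquad(x_h,y_h)\in\mathbb R^{n_1-1}\times\mathbb R.$$
The space $W$ of Lemma 11 is parametrized by the $x$-coordinates. On it the Hessian is $(\mathbf 1\mathbf 1^\top-I_H)\otimes I$, which is nonsingular for $H\ge2$. Thus $\tau\ge H+(n-H)/2$ everywhere. Theorems 2 and 3 give $d_{\rm ent}=(n+H)/2$. ∎

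### F.3 Part (c)

Call a multi-affine polynomial *free* if no monomial in it is obtained from another by replacing one variable with a different variable of the same layer. The next lemma adapts the spectral bound of Derksen (2020) and the use of free tensors by Christandl et al. (2023).

**Lemma 12.** *If $f=\sum_Jc_J\prod_{v\in J}u_v$ is free, then $\tau(f,0)$ equals the least total weight $\tau_0$ of a cover in the standard frame.*

*Proof.* We need $\tau(f,0)\ge\tau_0$. Sums over $J$ run over nonzero coefficients. For large $\Lambda$, minimize
$$\sum_Jc_J^2e^{\Lambda-t(J)}+\sum_vt_v$$
over $t\ge0$. At a minimizer, the numbers $m_J=c_J^2e^{\Lambda-t(J)}$ satisfy $\sum_{J\ni v}m_J\le1$, with equality when $t_v>0$.

Since $m_J\le1$, we have $t(J)\ge\Lambda-O(1)$ for every $J$. Therefore
$$\tau_0(\Lambda-O(1))\le\sum_vt_v=\sum_Jm_Jt(J)=\Lambda\sum_Jm_J+O(1).\tag{8}$$

Rescaling $f$ and its variables gives a polynomial $\tilde f$ of the same rank whose squared coefficients are the $m_J$. By freeness, its partial derivatives in any one layer have disjoint monomial supports. Each has Euclidean coefficient norm at most $1$. Hence $\|\partial_e\tilde f\|\le1$ for every unit vector $e$ in a layer.

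Take any cover $\alpha$ for $\tilde f$ in an orthonormal frame, with coefficients $c'_J$. Coefficient norms are the same in all orthonormal frames, so
$$\sum_Jm_J=\sum_J(c'_J)^2\le\sum_J(c'_J)^2\alpha(J)=\sum_v\alpha_v\|\partial_{e_v}\tilde f\|^2\le\|\alpha\|_1.$$
Combine this with (8) and let $\Lambda\to\infty$. ∎

**A hypergraph.** Fractional covering numbers of hypergraphs with edges of size three take every rational fractional part (Chung et al., 1988). We use an explicit family. For $q\ge2$, take the edges
$$\{o,b_{i-1},a_i\}\quad(1\le i\le q),\qquad\{a_i,b_i,c_i\}\quad(1\le i<q).$$
The weights $o=1/q$, $a_i=1-i/q$, $b_i=i/q$ and $c_i=0$ form a fractional cover of total $q-1+1/q$. Giving weight $1/q$ to each edge of the first kind and $1-1/q$ to each edge of the second kind yields a fractional matching with the same total. So the cover is optimal.

Let $G$ consist of $p$ disjoint copies. Its fractional covering number $\tau^*(G)$ is congruent to $p/q$ modulo $1$. Any two edges of $G$ share at most one vertex.

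**A polynomial.** We cannot simply use one monomial per edge, because moving the base point creates lower-order terms that change the rank. We add variables that absorb those terms.

Label the three layers by residues modulo $3$, and put a variable $y_i$ in layer $i$. For each vertex $v$ of $G$, introduce

- variables $z_{v,j}$ in layer $j$, for $0\le j\le11$;
- variables $w_{v,j}$ in layer $j+1$, for $1\le j\le11$.

Define coefficients $\gamma_{ijk}$ by
$$\sum\gamma_{ijk}X^iY^jZ^k=(1-XY)(1-YZ)(1-X^2Z^2).\tag{9}$$
Order each edge as $(u,v,v')$, and set
$$f=y_0+y_1+y_2+\sum_v\sum_{j=1}^{11}w_{v,j}(z_{v,j}-z_{v,j-1})+\sum_{(u,v,v')}\sum_{i,j,k}\gamma_{ijk}\,z_{u,3i}\,z_{v,3j+1}\,z_{v',3k+2}.$$

This polynomial is multi-affine. We check that it is free, degree by degree. There is one linear monomial per layer. In the quadratic part, each variable has at most one partner in each other layer. The exponent triples in (9) are
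$$000,\ 110,\ 011,\ 121,\ 202,\ 312,\ 213,\ 323,$$
and any two differ in at least two places. Finally, cubic monomials from different edges share at most one variable.

**Its rank at the origin.** Writing $|G|$ for the number of vertices, we claim that
$$\tau(f,0)=3+11|G|+\tau^*(G).\tag{10}$$
By Lemma 12, it suffices to consider the standard frame. Given an optimal fractional cover $\beta$ of $G$, assign weight $1$ to each $y_i$, weight $\beta_v$ to each $z_{v,j}$, and weight $1-\beta_v$ to each $w_{v,j}$. This is a cover with the total in (10).

Conversely, take any cover, and let $\beta_v$ be the largest weight among the $z_{v,j}$. The cubic terms show that $\beta$ is a fractional cover of $G$. The quadratic monomials of $v$ form a path $z_{v,0},w_{v,1},z_{v,1},\dots,z_{v,11}$. Deleting its heaviest $z$-variable leaves eleven disjoint edges, so the path has weight at least $11+\beta_v$. Each $y_i$ has weight at least $1$. This proves (10).

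**Its rank at other points.** Let $\mathcal R$ be the span of the quadratics $z\,(z_{v,j}-z_{v,j-1})$, where $z$ is any $z$-variable in layer $j+1$.

If $k\equiv j+1\pmod3$ and $j,k\le10$, then
$$z_{u,j+1}z_{v,k+1}-z_{u,j}z_{v,k}=z_{u,j}(z_{v,k+1}-z_{v,k})+z_{v,k+1}(z_{u,j+1}-z_{u,j})\in\mathcal R.$$
The case $j\equiv k+1$ is symmetric. Iterating three times gives
$$z_{u,j+3}z_{v,k+3}-z_{u,j}z_{v,k}\in\mathcal R\qquad(j\not\equiv k,\ \ j,k\le8).$$
The polynomial (9) is divisible by each of $1-XY$, $1-YZ$ and $1-XZ$. So every first partial derivative of the cubic part of $f$ is a combination of these differences.

It follows that, for every $x$,
$$f(x+\cdot)-f(x)=f+g+\ell,$$
where $g\in\mathcal R$ and $\ell$ is linear in the $z$- and $w$-variables. We remove $g$ by subtracting from each $w_{v,j}$ a linear form in the $z$-variables of its own layer. This leaves the cubic part unchanged. We then absorb the remaining linear terms into the $y_i$, layer by layer.

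Both substitutions are invertible and preserve layers. Hence, at every point, the Taylor polynomial equals $f$ in some frame. In particular, $(\tau,\sigma)$ is constant on $\mathbb R^n$.

**The MDP.** Realize $f$ as in F.2, with $H=3$. Add a second initial action with a known value $c$ strictly between the extremes of $f$ on $\Theta$. At all other states, let the two actions coincide.

Every product set on which $f$ oscillates by at most $\varepsilon$ is then an $\varepsilon$-cell. Lemma 10, applied to a box containing $\Theta$, gives $d_{\rm surr}\le\tau(f,0)$. Lemma 8, applied to a box inside $\Theta\cap\{f>c\}$, gives the reverse inequality. By (10), $d_{\rm surr}\equiv p/q\pmod1$. ∎
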